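# Tail-Weight Control and Fast Generalization for Norm-Constrained Networks in Adversarial Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Chen analyzed adversarial ramp fitting of linear scores in a Gaussian model with $r$ principal coordinates and $k$ noise coordinates of variance $\tau^2$. They obtained the rate $(r+\tau^2k)/n$, up to an iterated logarithm. We extend their guarantee to nonlinear networks. For two-layer networks of any width and bounded path norm, the first-layer tail weight and the excess robust classification error of an empirical minimizer are $O((r+\tau^2k+\log(1/\eta))/n)$ with probability $1-\eta$, under no additional assumption. The same rate holds at any depth, with only a Frobenius bound on the first layer and a Lipschitz bound on the rest, once $n$ passes a threshold exponential in the number of high-variance noise directions. This exponential dependence is necessary. If $n$ also dominates the squared noise energy, then with high probability every empirical minimizer has a first layer of rank exactly one.

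**Keywords:** Adversarial classification, spectral tails, neural networks, fast rates, optimal transport

## 1 Introduction

A linear classifier can exploit noise coordinates only by tilting its weight vector. A network can also use them to recognize individual observations. We ask whether the fast rates known for linear adversarial fitting survive this extra freedom.

Our starting point is the work of Wang, Wang and Chen [17]. Their Theorem 1 bounds the tail weight of a near-optimal linear score by its excess risk. Under isotropy, their Theorem 3 and Corollary 2 bound that excess risk by a multiple of $(r+\tau^2k+\log((1+\log n)/\eta))/n$ plus the empirical gap to the population optimum. In the same model we prove, simultaneously over a class of networks,

$$
\text{tail weight}+\text{excess robust error}\ \lesssim\ \frac{r+\tau^2k+\log(1/\eta)}{n}+\text{empirical gap}.
$$

The same bound holds for the ramp excess of the network's linear part. Restricted to linear scores, Theorem 2 therefore recovers the rate of [17] without the iterated logarithm. Its constants do not depend on width, depth or ambient dimension.

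The proof compares each network with an affine score on the training sample. Moving squared weight $\beta$ out of the leading direction of the first layer costs a fixed multiple of $\beta$ in margin. A coupling of the two classes shows that nonlinearity recovers only a small multiple of $\beta$.

*Related Work.* A revision [18] of [17] derives fixed-dimensional limits for ramp and classification risks, again for linear scores. Dan et al. [5] obtain the rate $d/n$ in dimension $d$ for a linear plug-in rule. Size-independent uniform bounds for networks [7] decay no faster than $n^{-1/2}$, and the exponent in the path-norm regression bound of [10] tends to $1/2$ as the dimension grows. Magen and Shamir [12] study our deep class and show that its worst-case uniform convergence needs exponentially many samples in the inverse squared accuracy. These network results allow much more general distributions than ours. Lyu et al. [11] show that maximum-margin two-layer leaky ReLU networks are linear on symmetric separable data. Our classes overlap, and our upper layers are arbitrary.

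Several ingredients are borrowed. Shift arguments for adversarial lower bounds appear in [2,15], and Lipschitz classifiers are related to transport in [16]. The quadratic variation of a Lipschitz function across a segment on which it is tight is a classical transport-ray estimate [6]. Lemma 3 is a fixed-accuracy variant of projected Wasserstein bounds such as [3,9]. The rescaling argument and the linear localization follow [17]. The new step is the sample-level affine reduction in Lemma 6.

## 2 Model and Network Classes

Write $|\cdot|$ for the Euclidean norm. Fix a unit vector $u\in\mathbb R^d$ and put $\Pi=I-uu^\top$. The label $Y$ is a uniform sign, and

$$
X=Zu+\Xi,\qquad Z\mid Y\sim N(Ym,\sigma^2),\qquad \Xi\sim N(0,\Sigma),\qquad \Sigma u=0, \tag{1}
$$

with $\Xi$ independent of $(Y,Z)$. Let $T=\operatorname{tr}\Sigma$. The isotropic model of [17] is the case of $r-1$ eigenvalues $\sigma^2$ and $k$ eigenvalues $\tau^2$, so that $T=(r-1)\sigma^2+\tau^2k$. We take the norm budget to be one. A budget $B$ is covered by dividing the scores and the ramp width by $B$.

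**Assumption 1.** *The attack radius $\varepsilon\ge0$ and ramp width $\gamma>0$ satisfy $m-\varepsilon>\gamma/2$. Also $0<\sigma\le\bar\sigma$ and $\Sigma\preceq\bar\sigma^2I$.*

The first condition is the witness condition of [17]. A *model constant* is a positive number depending only on $m,\sigma,\bar\sigma,\gamma,\varepsilon$. The letters $c,C$ denote model constants that may change between lines.

For a continuous score $f$, define

$$
M_f(x,y)=\inf_{|e|\le\varepsilon}yf(x+e),\qquad \phi(t)=\min\{1,(1-t/\gamma)_+\},\qquad \ell_f=\phi(M_f).
$$

Let $P$ denote expectation and $P_n$ the average over $n$ independent observations $(x_i,y_i)$, where $x_i=z_iu+\xi_i$. Set $R(f)=P\ell_f$, $R_n(f)=P_n\ell_f$ and $\operatorname{Err}(f)=\mathbb P(M_f\le0)$. For the affine score $w^\top x-\theta$ we write $R(w,\theta)$ and $R_n(w,\theta)$.

The reference score $f^*(x)=u^\top x$ has margin $Q=YZ-\varepsilon$, with sample values $Q_i$. Put

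$$
R^*=R(f^*),\qquad \operatorname{Err}^*=\Phi(-(m-\varepsilon)/\sigma),\qquad \Gamma(f)=[R_n(f)-R_n(f^*)]_+ .
$$

The fixed attack $\tilde X=X-\varepsilon Yu$ defines $\bar R(f)=\mathbb E\phi(Yf(\tilde X))\le R(f)$, and likewise $\bar R_n\le R_n$. Both are equalities at $f^*$. The Bayes error of $(\tilde X,Y)$ is $\operatorname{Err}^*$, so no score has smaller robust error [2].

*Networks.* For $h\ge1$, let $\mathcal F_h$ consist of all finite convex combinations

$$
f(x)=\sum_j\alpha_jg_j(W_jx),\qquad W_j\in\mathbb R^{h\times d},\quad \|W_j\|_F\le1,\quad g_j\text{ 1-Lipschitz}. \tag{2}
$$

Each element is taken together with its representation, with all $\alpha_j>0$. Its *first-layer matrix* $W$ stacks the blocks $\sqrt{\alpha_j}W_j$. Then $\|W\|_F\le1$, and by Cauchy–Schwarz $f(x)=g(Wx)$ for a 1-Lipschitz $g$. Consequently

$$
|M_f(x,y)-M_f(x',y)|\le|W(x-x')|,\qquad s(f):=1-|Wu|^2\ge\|W\Pi\|_F^2. \tag{3}
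$$

Thus $s(f)$ dominates the total squared weight on uninformative directions.

The *linear part* $w_f$ is a top right singular vector of $W$, scaled to length $\|W\|_{\rm op}$ and signed so that $f(w_f)\ge f(-w_f)$. It can be computed from the network alone. Three subclasses are of interest.

- A linear score $w^\top x$ with $|w|\le1$ lies in $\mathcal F_1$, with $W=w^\top$ and $w_f=w$.
- A two-layer network $b_0+\sum_ja_j\varsigma(w_j^\top x+b_j)$ with a 1-Lipschitz activation $\varsigma$ and $\sum_j|a_j||w_j|\le1$ lies in $\mathcal F_1$, whatever its width and biases. Take $\alpha_j=|a_j||w_j|$ and $W_j=w_j^\top/|w_j|$, and give any remaining mass to a zero block. When $|a_j|=|w_j|$, the nonzero rows of $W$ are the $w_j^\top$.
- A network of any depth lies in $\mathcal F_h$ if its first layer has $h$ rows and Frobenius norm at most one, and its remaining layers form a 1-Lipschitz map.

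## 3 Tail Localization for Nonlinear Scores

Let $[t]$ denote $t$ clipped to $[-\gamma,\gamma]$, and put $\tilde Z=Z-\varepsilon Y$. Define

$$
\mathcal R(F)=\mathbb E\phi(YF(\tilde Z)),\qquad \rho(L)=\mathbb E\phi(LQ),\qquad L_0=\frac{\gamma}{2(m-\varepsilon)}<1 .
$$

**Lemma 1 (Scalar Comparison).** *Let $L\ge L_0$. Every $L$-Lipschitz $F:\mathbb R\to\mathbb R$ satisfies $\mathcal R(F)\ge\rho(L)$, and $\rho(L_0)=1/2>R^*$. Moreover, if $F_j$ are 1-Lipschitz and $\mathcal R(F_j)\to R^*$, then $[F_j(t)]\to[t]$ uniformly on compact sets.*

*Proof.* Let $U$ be independent and uniform on $[0,\gamma]$, and set $S=\tilde Z-YU/L$. If $YF(S)\le0$, then $YF(\tilde Z)\le U$. Hence

$$
\mathcal R(F)=\mathbb P(YF(\tilde Z)\le U)\ge\mathbb P(YF(S)\le0). \tag{4}
$$

The variable $YS=Q-U/L$ is independent of $Y$. Its density is symmetric about $m-\varepsilon-\gamma/(2L)\ge0$ and strictly decreases away from that point. Thus $\operatorname{sign}S$ is a Bayes rule for predicting $Y$ from $S$, with error $\mathbb P(LQ\le U)=\rho(L)$. This proves the first assertions.

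Suppose $L=1$ and $\mathcal R(F)=R^*$. The Bayes rule is now unique, so $F(t)$ has the sign of $t$ almost everywhere. Given either label, $(S,U)$ has positive density on $\mathbb R\times(0,\gamma)$. Equality in (4) therefore gives $yF(y(t+v))>v$ for almost all $t>0$ and $0<v<\gamma$. By continuity, $yF(yt)\ge\min\{t,\gamma\}$ for $t\ge0$. This forces $F(0)=0$, and the Lipschitz bound gives $[F(t)]=[t]$.

Finally, $\mathcal R([F_j])=\mathcal R(F_j)$. By Arzelà–Ascoli and dominated convergence, each subsequence of $[F_j]$ has a locally uniform limit point of risk $R^*$, which must be $[t]$. $\square$

**Theorem 1 (Network Tail-Weight Localization).** *Under Assumption 1, $f^*$ minimizes $R$ among all 1-Lipschitz scores. Every $f\in\mathcal F_h$ satisfies*

$$
R(f)-R^*\ge\bar R(f)-R^*\ge c_0\,s(f),\qquad c_0=\min\left\{\frac{\mathbb E[Q\mathbf 1\{0<Q<\gamma\}]}{2\gamma},\ \frac12-R^*\right\}. \tag{5}
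$$

*Proof.* Condition on $\Xi$ and apply Lemma 1 to $z\mapsto f(zu+\Xi)$. Taking $L=1$ proves optimality. For $f\in\mathcal F_h$, this function is Lipschitz with constant $L=|Wu|$. If $L<L_0$, its risk is at least $\rho(L_0)=1/2$. Otherwise use $1-L\ge s(f)/2$ and integrate

$$
-\rho'(l)=\gamma^{-1}\mathbb E[Q\mathbf 1\{0<lQ<\gamma\}]\ge\gamma^{-1}\mathbb E[Q\mathbf 1\{0<Q<\gamma\}]
$$

over $l\in[L,1]$. $\square$

Neither near-optimality nor a positive attack is required. A similar inequality holds for general principal covariance, with excess risk measured from the best network. It is not used later.

**Proposition 1 (Anisotropic Principal Block).** *Replace (1) by $X=(Z',\Xi)$, where $Z'\mid Y\sim N(Y\mu,\Lambda)$, $0\prec\lambda_-I\preceq\Lambda\preceq\lambda_+I$, and $\Xi$ is any random vector independent of $(Y,Z')$. Suppose $R_h^*:=\inf_{\mathcal F_h}R\le1/2-2\Delta$ with $\Delta>0$. Let $W_{\rm tail}$ be the columns of $W$ acting on $\Xi$. Then every $f\in\mathcal F_h$ satisfies*

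$$
R(f)-R_h^*\ge c'\|W_{\rm tail}\|_F^2,
$$

*where $c'>0$ depends only on $|\mu|,\lambda_\pm,\gamma,\Delta$.*

*Proof.* Put $b=\|W_{\rm tail}\|_F^2$ and $F_\xi(z)=f(z,\xi)$. Restricting the attack gives $R(f)\ge\mathbb ER(F_\Xi)$, so it suffices to treat one $F=F_\xi$. The principal parts of the blocks have Frobenius norms $n_j$ with $\sum_j\alpha_jn_j\le\sqrt{1-b}$. Renormalizing the blocks shows that $(1+b/2)F\in\mathcal F_h$.

If $R(F)>1/2-\Delta$, then $R(F)-R_h^*\ge\Delta b$. Otherwise let $\pi_y(t)=\mathbb P(M_F\le t\mid Y=y)$. Comparison with the ordinary Bayes error gives a label with $\pi_y(0)\ge p_0:=\Phi(-|\mu|/\sqrt{\lambda_-})$. Since $\gamma^{-1}\int_0^\gamma\pi_y\le1-2\Delta$, we also have $\pi_y(\Delta\gamma)\le1-\Delta$. The margin is 1-Lipschitz, so Gaussian isoperimetry [4] yields

$$
\Phi^{-1}(\pi_y(\Delta\gamma))-\Phi^{-1}(\pi_y(\Delta\gamma/2))\ge\frac{\Delta\gamma}{2\sqrt{\lambda_+}} .
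$$

Both probabilities lie in $[p_0,1-\Delta]$. Hence $\mathbb P(\Delta\gamma/2<M_F\le\Delta\gamma)$ is bounded below in terms of the stated parameters. Multiplying $F$ by $1+b/2$ never increases the loss, and on this event lowers it by at least $\Delta b/4$. The rescaled score has risk at least $R_h^*$, which proves the claim. $\square$

## 4 Sample Geometry and Affine Reduction

We return to (1) and Assumption 1. For $0<\eta<1$, put

$$
\kappa=\log(20/\eta),\qquad A=(T+\kappa)/n .
$$

### 4.1 Statistical Inputs

In the next two lemmas, $\xi_1,\dots,\xi_N$ are independent $N(0,\Sigma')$ vectors, $\Sigma'\preceq\bar\sigma^2I$, and $A'=(\operatorname{tr}\Sigma'+\kappa)/N$. We use the following consequence of the Chevet–Gordon inequality [8] and Gaussian concentration. With probability at least $1-e^{-t}$, a matrix with $j$ such rows has operator norm at most

$$
\sqrt{\operatorname{tr}\Sigma'}+\|\Sigma'\|_{\rm op}^{1/2}\big(\sqrt j+\sqrt{2t}\big). \tag{6}
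$$

**Lemma 2 (Restricted Second Moments).** *With probability at least $1-e^{-\kappa}$, every index set $I$ and matrix $H$ satisfy*

$$
\frac1N\sum_{i\in I}|H\xi_i|^2\le C\|H\|_F^2\big(\sqrt{|I|/N}+A'\big). \tag{7}
$$

*Proof.* Apply (6) to every set of size $j\ge1$ with $t=\kappa+j+j\log(eN/j)$, and take a union bound. Then use $p\log(e/p)\le2\sqrt p$ for $p=j/N$, and sum over the rows of $H$. $\square$

**Lemma 3 (Projected Transport).** *For $0<\zeta<1$ there is $K_0=K_0(\zeta,\bar\sigma)$ with the following property. Let $q'$ be the minimum of $h'$ and the number of eigenvalues of $\Sigma'$ above $\zeta^2$, and suppose $K_0^{q'+1}A'\le1$. With probability at least $1-3e^{-\kappa}$, for every $H$ of rank at most $h'$, the empirical and population laws of $H\xi$ are within $8\zeta\|H\|_F$ in 2-Wasserstein distance.*

*Proof.* If $q'=h'$, let $E$ be the row space of $H$. Otherwise let $E$ be the span of the eigenvectors with eigenvalue above $\zeta^2$. In the first case $H$ annihilates the component of $\xi$ orthogonal to $E$. In the second, the image of that component has population $L^2$ norm at most $\zeta\|H\|_F$. By (6) and for large $K_0$, its empirical $L^2$ norm is at most $2\zeta\|H\|_F$, uniformly in $H$.

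Choose an orthonormal basis $(v_j)$ of $E$ for which the vectors $Hv_j$ are orthogonal, and pad it with zeros to length $q'$. Since $\sum_j|Hv_j|^2\le\|H\|_F^2$, it suffices to couple the two laws of $(v_j^\top\xi)_j$ with $L^2$ error at most $5\zeta$ in each coordinate.

First clip each coordinate to $[-b,b]$, where $b$ is a multiple of $\zeta$. By (7), at most a fraction $C/b^2$ of the observations is clipped in any one coordinate. A second use of (7) bounds the empirical mean squared clipping error by $C(1/b+A')$. For large $b=b(\zeta,\bar\sigma)$ and $K_0$, clipping thus costs at most $\zeta$ in $L^2$ under either law.

Next round the coordinates independently to neighboring multiples of $\zeta$, with linear interpolation probabilities. This costs at most $\zeta$ under either law. The probability of each of the $(2b/\zeta+1)^{q'}$ outcomes is a $(\sqrt{q'}/\zeta)$-Lipschitz function $\chi$ of $(v_j^\top\xi)_j$. Maurer's inequality [13] states that, for independent signs and any set of arrays $(a_{ij})$ with rows $a_i$,

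$$
\mathbb E\sup_a\sum_i\epsilon_i\chi(a_i)\le\sqrt2\operatorname{Lip}(\chi)\,\mathbb E\sup_a\sum_{i,j}\epsilon_{ij}a_{ij}.
$$

Symmetrize, apply this to each outcome, and use bounded differences. With probability at least $1-e^{-\kappa}$, uniformly over all $|v_j|\le1$, the two rounded laws have total variation distance at most

$$
C(2b/\zeta+1)^{q'}(q')^{3/2}\zeta^{-1}\sqrt{A'}+\sqrt{A'} .
$$

For large $K_0$ this is at most $\zeta^2/(4b^2)$. A maximal coupling then costs at most $\zeta$ in each coordinate. Adding the five errors completes the proof. $\square$

Extreme values of $Z$ need separate treatment. Fix a model constant $z_0\ge\max\{m+1,\gamma+\varepsilon+1\}$ with $e^{2mz_0/\sigma^2}\ge9$. Partition $\{|z|>z_0\}$ into consecutive intervals of length $\gamma/8$, called *cells*. For a union $\mathcal B$ of cells, define

$$
\psi_{\mathcal B}(z,y)=\mathbf 1\{z\in\mathcal B\}\big(\tfrac14\mathbf 1\{yz>0\}-\mathbf 1\{yz<0\}\big).
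$$

**Lemma 4 (Localized Comparisons).** *There are model constants $c_1,\delta_0$ such that, with probability at least $1-2e^{-\kappa}$,*

$$
R_n(w,\theta)-R_n(f^*)\ge c_1\big(1-(w^\top u)^2+\theta^2\big)-CA, \tag{8}
$$

$$
P_n\psi_{\mathcal B}\ge\mathbb P(Z\in\mathcal B)/16-CA \tag{9}
$$

*for all $|w|\le1$ with $w^\top u\ge1/2$, all $|\theta|\le\delta_0$ and all $\mathcal B$. For these $w$, also $R(w,0)-R^*\le C(1-(w^\top u)^2)$.*

*Proof.* We first record a peeling argument. Suppose functions $\psi$ with values in $[-1,1]$ have sizes $e(\psi)\ge0$ such that $P\psi^2\le Ce(\psi)$. Suppose also that $\{\psi:e(\psi)\le v\}$ has expected Rademacher complexity $\mathfrak R(v)\le C\sqrt{v(1+T)/n}$. By [1, Theorem 2.1], with probability at least $1-e^{-t}$,

$$
\sup_{e(\psi)\le v}(P-P_n)\psi\le4\mathfrak R(v)+\sqrt{2Cvt/n}+8t/(3n).
$$

Take $v=2^jA$ and $t=\kappa+j$ for $j\ge1$. The right side is at most $Cj2^{j/2}A$, and the failure probabilities sum to less than $e^{-\kappa}$. For any fixed $\alpha>0$, we obtain $(P-P_n)\psi\le\alpha e(\psi)+C_\alpha A$ simultaneously over the class.

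For (8), put $s_w=1-(w^\top u)^2$. Given $Y=y$, the affine margin is Gaussian with mean $mw^\top u-\varepsilon|w|-y\theta$ and variance $\sigma^2(w^\top u)^2+w^\top\Sigma w\ge\sigma^2/4$. Each is within $Cs_w$ of its value at $w=u$. Thus $|R(w,\theta)-R(u,\theta)|\le Cs_w$, which proves the last assertion.

With $U$ as in Lemma 1, $R(u,\theta)=\frac12\sum_y\mathbb P(Q-U\le y\theta)$. The smooth density of $Q-U$ has positive derivative at zero because $m-\varepsilon>\gamma/2$. Hence $R(w,\theta)-R^*\ge c\theta^2-Cs_w$ for small $|\theta|$. A convex combination with (5) gives $R(w,\theta)-R^*\ge c(s_w+\theta^2)$.

The affine margin differs from $Q$ by $Y(w-u)^\top X-Y\theta+\varepsilon(1-|w|)$, and $|w-u|^2\le2s_w$. We have $\mathbb E|X|^2\le C+T$ and $\|\mathbb EXX^\top\|_{\rm op}\le C$. Lipschitz contraction therefore verifies the peeling hypotheses for the loss differences, with size $s_w+\theta^2$. This proves (8).

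For (9), use the size $\mathbb P(Z\in\mathcal B)$. When $|z|>z_0$, we have $\mathbb P(YZ<0\mid Z=z)\le1/10$, so $P\psi_{\mathcal B}\ge\mathbb P(Z\in\mathcal B)/8$. On each half-line, consecutive cell probabilities $p_J$ have ratio at most $e^{-\gamma/(8\sigma^2)}$. Hence $\mathfrak R(v)\le\sum_{J:p_J\le v}\sqrt{p_J/n}\le C\sqrt{v/n}$, and peeling applies. $\square$

### 4.2 Reduction to an Affine Score

Fix a model constant $a\in(0,\gamma/4)$ such that

$$
2c_2:=\mathbb P(2a\le Q\le\gamma)-\mathbb P(0\le Q\le2a)>0 .
$$

Three further model constants are chosen in order: a sufficiently small $\delta$, a sufficiently small $\zeta\le\delta^5$, and a sufficiently large $K\ge\delta^{-5}$. The constants $c,C$ below do not depend on these choices. Define

$$
q=\min\big\{h,\ \#\{\text{eigenvalues of }\Sigma\text{ above }\zeta^2\}\big\},
$$

and assume

$$
n\ge K^{q+1}(T+\kappa). \tag{10}
$$

In particular $A\le\delta^5$. Let $I_\pm=\{i:y_i=\pm1,\ 8\delta\le Q_i\le\gamma-8\delta\}$ and $N_\zeta=\lceil\zeta^{-2}\rceil$. Let $\Omega$ be the event on which the following hold.

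- **(E1)** For each interval $J$ and label $y$, the frequency of $\{Y=y,Q\in J\}$ is within $\zeta$ of its probability.
- **(E2)** Every $[0,1]$-valued function $\ell(z,y)$ that is $(1/\gamma)$-Lipschitz in $z$ satisfies $|(P-P_n)\ell|\le C\sqrt A$.
- **(E3)** Inequalities (8) and (9) hold, and (7) holds for $\xi_1,\dots,\xi_n$.
- **(E4)** The conclusion of Lemma 3 holds with $h'=h$ for the noise vectors in each of $I_\pm$. It also holds with $h'=N_\zeta h$ for the vectors $x_i-y_imu$ in each class.

This event has probability at least $1-17e^{-\kappa}\ge1-\eta$. Indeed, (E1) follows from the uniform bound $C\sqrt{\kappa/n}$ for a class of bounded VC dimension. For (E2), write $\ell(z,y)-\ell(0,y)$ as the integral of its derivative. The expected supremum is then at most $Cn^{-1/2}(1+\int_0^\infty\sqrt{\mathbb P(|Z|>t)}\,dt)$, and bounded differences applies.

For (E4), condition on all $(y_i,z_i)$ for the first two samples and on the labels for the other two. Under (E1), all four sample sizes are at least $cn$. In each case $A'\le CA$ and $q'\le N_\zeta q+1$, so (10) suffices when $K$ is large.

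**Lemma 5 (Coarse Localization).** *On $\Omega$, let $f\in\mathcal F_h$ satisfy $\Gamma(f)\le\zeta$. Put $s=s(f)$ and $w=w_f$, and let $\Pi_w$ project onto $w^\perp$. After an orthogonal change of the arguments of $g$, we have $f(x)=g(w^\top x,Vx)$ with $Vw=0$. With $\beta=\|V\|_F^2$ and $G(t)=g(t,0)$,*

$$
\beta\le s\le\delta^5,\qquad w^\top u\ge1-2s,\qquad |\Pi_wu|^2\le2s, \tag{11}
$$

$$
\big|[G(t)]-[t]\big|\le\delta\qquad\text{for }|t|\le z_0+\varepsilon+1. \tag{12}
$$

*Proof.* We use Maurey's sampling argument [14]. Draw $N_\zeta$ blocks independently with probabilities $\alpha_j$. Let $f'$ be $f(0)$ plus the average of the sampled functions $g_j(W_jx)-g_j(0)$. By (E4), $(P+P_n)|W_j\tilde X|^2\le C$ for every $j$. Some draw therefore satisfies $(P+P_n)(f-f')^2(\tilde X)\le C\zeta^2$.

This $f'$ is a 1-Lipschitz function of $Hx$, with $\|H\|_F\le1$ and $\operatorname{rank}H\le N_\zeta h$. By (E1) and (E4), $|\bar R(f')-\bar R_n(f')|\le C\zeta$. Thus $|\bar R-\bar R_n|\le C\zeta$ throughout $\mathcal F_h$. The gap condition gives $\bar R(f)\le R^*+C\zeta$, and (5) gives $s\le C\zeta\le\delta^5$.

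Take the singular value decomposition of $W$, provisionally signing $w$ so that $w^\top u\ge0$. Then $|w|^2\ge|Wu|^2=1-s$, $|w|^2+\beta\le1$ and $|\Pi w|^2\le s$. These inequalities and $|\Pi_wu|^2=|\Pi w|^2/|w|^2$ prove (11).

It follows that $\mathbb E|(w^\top\tilde X-\tilde Z,V\tilde X)|\le C\sqrt s$. Hence $\mathcal R(G)\le R^*+C\sqrt\zeta$, and Lemma 1 gives (12) for small $\zeta$. Finally, $f(\pm w)=G(\pm|w|^2)$, so (12) shows that the provisional sign agrees with that of $w_f$. $\square$

For such a network, define an intercept and a slope deficit by

$$
\theta=-\tfrac12\big(G(a)+G(-a)\big),\qquad D=a-\tfrac12\big(G(a)-G(-a)\big).
$$

Then $|\theta|\le\delta$ and $0\le D\le\delta$. For either label $y$, we have $yG(ya)=a-y\theta-D$ and $yG(-ya)=-a-y\theta+D$. Compare $g(t,v)$ with its values at $(-ya,0)$ and $(ya,0)$, using $\sqrt{l^2+|v|^2}\le l+|v|^2/(2l)$ for $l>0$. This gives

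$$
y\big(g(t,v)-t+\theta\big)\le D+|v|^2/a\qquad\text{if }yt\ge-a/2, \tag{13}
$$

$$
y\big(g(t,v)-t+\theta\big)\le-D+|v|^2/a\qquad\text{if }yt\ge3a/2. \tag{14}
$$

Let $\mathcal B$ be the union of the cells containing a point $z$ with $M_f(zu,\operatorname{sign}z)\le\gamma/2$. Let $p$ be the fraction of observations with $|W\xi_i|>\delta$.

**Lemma 6 (Affine Reduction).** *Under the hypotheses of Lemma 5,*

$$
p\le C\delta^{-4}(s^2+sA)\le C\delta s, \tag{15}
$$

$$
R_n(f)\ge R_n(w,\theta)+\sqrt\delta\,D/\gamma-C\delta^{1/4}\beta+P_n\psi_{\mathcal B}-2p. \tag{16}
$$

*Proof.* *Truncation.* Applying (7) to $W\Pi$ gives $\delta^2p\le Cs(\sqrt p+A)$, which implies (15). Replace $\xi_i$ by zero whenever $|W\xi_i|>\delta$. This changes $R_n(f)-R_n(w,\theta)$ by at most $2p$ and preserves (7). We use the modified sample for the rest of the proof.

Let $H$ have rank at most $h$. By (E4) and (7), the empirical laws of $H\xi_i$ on $I_+$ and $I_-$ now have 2-Wasserstein distance at most

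$$
\big(16\zeta+C(\sqrt p+A)^{1/2}\big)\|H\|_F\le C\delta\|H\|_F. \tag{17}
$$

Write $\nu_i=y_i(w^\top x_i-\theta)-\varepsilon|w|$ for the affine margin, and put $d_i=\gamma(\ell_f(x_i,y_i)-\phi(\nu_i))$.

*Extreme observations.* Suppose $|z_i|>z_0$. By (11), $\nu_i\ge\gamma$ when $y_iz_i>0$, and $\nu_i\le0$ otherwise.

If $z_i\notin\mathcal B$, then (3) gives $M_f(x_i,\operatorname{sign}z_i)>\gamma/2-\delta>0$. The opposite label then has loss one, so $d_i\ge0$ for either label. If $z_i\in\mathcal B$, then $M_f(x_i,\operatorname{sign}z_i)\le\gamma/2+\gamma/8+\delta\le3\gamma/4$. In all cases, $d_i\ge\gamma\psi_{\mathcal B}(z_i,y_i)$.

*Central observations.* Suppose $|z_i|\le z_0$. Use the attack $x_i'=x_i-\varepsilon y_iw/|w|$, and set

$$
t_i=w^\top x_i',\qquad v_i=Vx_i'=z_iVu+V\xi_i,\qquad e_i=y_i\big(g(t_i,v_i)-t_i+\theta\big).
$$

Then $\nu_i=y_i(t_i-\theta)$ and $\ell_f(x_i,y_i)\ge\phi(\nu_i+e_i)$. By (11), $|y_it_i-Q_i|\le2\delta$ and $|v_i|\le2\delta$. Since $|Vu|^2\le2s\beta$, inequality (7) gives, for every set $J$ of central indices,

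$$
\frac1n\sum_{i\in J}|v_i|^2\le C\beta\big(\sqrt{|J|/n}+\delta\big). \tag{18}
$$

If $Q_i\le-8\delta$, then (12) gives $y_ig(t_i,v_i)\le0$. If $Q_i\ge\gamma+8\delta$, then $\phi(\nu_i)=0$. Either way $d_i\ge0$. It remains to bound

$$
S_n=\frac1n\sum_{i\in I}d_i,\qquad I=\{i:-8\delta<Q_i<\gamma+8\delta\}.
$$

All indices in $I$ are central, and (13) gives

$$
d_i\ge-D-|v_i|^2/a\qquad(i\in I). \tag{19}
$$

On $I_+\cup I_-$, inequality (12) places both $\nu_i$ and $\nu_i+e_i$ in $[0,\gamma]$. There $d_i\ge-e_i$. If also $Q_i\ge2a$, then (14) improves (19) to $d_i\ge D-|v_i|^2/a$. By (E1) and the choice of $a$, these indices outnumber the rest of $I$ by at least $c_2n$. Therefore

$$
S_n\ge c_2D-C\beta. \tag{20}
$$

*Coupling the classes.* The coefficient of $\beta$ in (20) is too large, so we derive a second bound. For each block put $H_j=W_j\Pi_w$ and $b_j=W_jw/|w|^2$. Since $W^\top Ww=|w|^2w$,

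$$
\sum_j\alpha_j|b_j|^2=1,\qquad \sum_j\alpha_jH_j^\top b_j=0,\qquad \sum_j\alpha_j\|H_j\|_F^2=\beta. \tag{21}
$$

For $i\in I_+$ and $l\in I_-$, let $\omega=x_i'-x_l'$ and $\lambda=w^\top\omega=t_i-t_l\ge\delta$. Then $W_j\omega=\lambda b_j+H_j\omega$, and

$$
\begin{aligned}
g_j(W_jx_i')-g_j(W_jx_l')&\le|W_j\omega|\le\frac{\lambda^2+|W_j\omega|^2}{2\lambda}\\
&\le\frac{1+|b_j|^2}{2}\,w^\top\omega+b_j^\top H_j\omega+\frac{|H_j\omega|^2}{2\delta}.
\end{aligned} \tag{22}
$$

Average (22) under a coupling of the uniform laws on $I_+$ and $I_-$ that achieves (17) for $H_j$. We have $H_j\omega=(z_i-z_l)H_ju+H_j(\xi_i-\xi_l)$ and $|H_ju|^2\le2s\|H_j\|_F^2$. The last term of (22) thus has mean at most $C\delta\|H_j\|_F^2$.

The means of the left side and of the two linear terms depend only on the marginals. We may therefore use a different coupling for every block, which is why the number of blocks plays no role. Summing with weights $\alpha_j$ and using (21), we obtain

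$$
\frac1{|I_+|}\sum_{i\in I_+}e_i+\frac1{|I_-|}\sum_{i\in I_-}e_i\le C\delta\beta. \tag{23}
$$

Let $n_0=\min\{|I_+|,|I_-|\}$. By (E1), $1-n_0/|I_\pm|\le C\delta$ and $|I\setminus(I_+\cup I_-)|\le C\delta n$. For $i\in I_\pm$, bound the portion $n_0/|I_\pm|$ of $d_i$ using $d_i\ge-e_i$ and (23). Bound everything else using (19) and (18). This yields

$$
S_n\ge-C\sqrt\delta\,(D+\beta). \tag{24}
$$

Finally, combine (20) and (24) with weights $\delta^{1/4}$ and $1-\delta^{1/4}$. For small $\delta$,

$$
S_n\ge(c_2\delta^{1/4}-C\sqrt\delta)D-C\delta^{1/4}\beta\ge\sqrt\delta\,D-C\delta^{1/4}\beta .
$$

Adding the extreme observations and undoing the truncation proves (16). $\square$

## 5 Post-Fit Risk and First-Layer Rank

**Theorem 2 (Post-Fit Fast Rate for Networks).** *Under Assumption 1, there are constants $\zeta,K,C_*>0$, depending only on $m,\sigma,\bar\sigma,\gamma,\varepsilon$, with the following property. Let $q$ be the minimum of $h$ and the number of eigenvalues of $\Sigma$ above $\zeta^2$. Suppose that $q\le1$ or that $n\ge K^{q+1}(T+\log(20/\eta))$. With probability at least $1-\eta$, every $f\in\mathcal F_h$ satisfies*

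$$
s(f)+\big(\operatorname{Err}(f)-\operatorname{Err}^*\big)+\big(R(w_f,0)-R^*\big)\le C_*\left(\frac{T+\log(20/\eta)}{n}+\Gamma(f)\right), \tag{25}
$$

$$
R(f)-R^*\le C_*\left(\frac{T+\log(20/\eta)}{n}+\Gamma(f)\right)^{1/2}. \tag{26}
$$

*Proof.* Each of the three terms on the left of (25) lies in $[0,1]$. For large $C_*$, both bounds are therefore trivial when $\Gamma(f)>\zeta$, or when $q\le1$ and (10) fails. We may work on $\Omega$ with the notation of Lemmas 5 and 6.

*Weights.* Insert (8), (9) and (15) into (16). Since $\beta\le s\le1-(w^\top u)^2$,

$$
\Gamma(f)\ge c_1(s+\theta^2)-C\delta^{1/4}s+\sqrt\delta\,D/\gamma+\mathbb P(Z\in\mathcal B)/16-CA .
$$

Choose $\delta$ so that $C\delta^{1/4}\le c_1/2$. Writing $C'$ for model constants that may depend on $\delta$, we obtain

$$
s+\theta^2+D+\mathbb P(Z\in\mathcal B)\le C'(A+\Gamma(f)). \tag{27}
$$

Lemma 4 and (11) give $R(w,0)-R^*\le Cs$. This controls the first and third terms of (25).

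*Robust error.* For a fresh observation, define

$$
\nu=Y(w^\top X-\theta)-\varepsilon|w|,\qquad \bar v=|W\Xi|+(z_0+\varepsilon)\sqrt s,\qquad \bar D=D+\bar v^2/a .
$$

We claim that $M_f(X,Y)>0$ whenever $|W\Xi|\le\delta$, $Z\notin\mathcal B$ and $\nu>\bar D$.

If $|Z|>z_0$, then $\nu>0$ forces $Y=\operatorname{sign}Z$, and $M_f(X,Y)>\gamma/2-\delta$. If $|Z|\le z_0$, the image $(t,v)$ of any attacked point satisfies

$$
|t|\le z_0+\varepsilon+1,\qquad |v|\le\bar v\le2\delta,\qquad Y(t-\theta)\ge\nu .
$$

When $Yt\le a/2$, inequality (13) with label $-Y$ gives $Yg(t,v)\ge\nu-\bar D>0$. When $Yt>a/2$, inequality (12) gives $Yg(t,v)\ge a/2-3\delta>0$. This proves the claim. By Markov's inequality,

$$
\operatorname{Err}(f)\le\mathbb P(\nu\le\bar D)+\mathbb P(Z\in\mathcal B)+\bar\sigma^2s/\delta^2 .
$$

Put $L=w^\top u$. Since $YZ$ is independent of $(Y,\Xi)$,

$$
\mathbb P(\nu\le\bar D)=\mathbb E\,\Phi\left(-\frac{m-\varepsilon}{\sigma}+\frac{\bar D+\varepsilon(|w|-L)}{L\sigma}+\frac{Y(\theta-w^\top\Xi)}{L\sigma}\right).
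$$

The second summand is nonnegative with mean at most $C(D+s)$. The third has mean zero and second moment at most $C(\theta^2+s)$. As $\Phi'$ and $\Phi''$ are bounded, $\mathbb P(\nu\le\bar D)\le\operatorname{Err}^*+C(D+s+\theta^2)$. Now (27) proves (25).

*Ramp risk.* By (3), replacing $\ell_f(x,y)$ with $\ell_f(zu,y)$ costs at most $|W\xi|/\gamma$. Its mean is at most $C\sqrt s$ under $P$ and, by (7), under $P_n$. Thus (E2) gives $R(f)-R^*\le\Gamma(f)+C\sqrt s+C\sqrt A$. Together with (27), this proves (26). $\square$

The event is uniform, so $f$ may be the output of any training algorithm. For an approximate empirical minimizer, $\Gamma(f)$ is at most the optimization tolerance, provided the class searched contains a score with the same losses as $f^*$. The single ReLU unit $(u^\top x+\gamma)_+-\gamma$ is such a score.

**Corollary 1 (The Nearly Low-Rank Model).** *In the isotropic model of [17], with probability at least $1-\eta$, the left side of (25) is*

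$$
O\big((r+\tau^2k+\log(1/\eta))/n+\Gamma(f)\big)
$$

*in each of the following cases:*

1. *linear scores and two-layer networks of any width, for all $n,r,k$ and $\tau\le\bar\sigma$;*
2. *networks in $\mathcal F_h$ of any depth and width, when $\tau\le\zeta$ and $n\ge K^r(T+\kappa)$. For $r\le2$ the condition on $n$ is unnecessary.*

*Proof.* In the first case $q\le h=1$. In the second, $q\le r-1$. $\square$

The loss term in (16) involves $\beta$, which can be much smaller than $s$. This gives a stronger conclusion for exact fitting. Let $R_n^{\rm aff}=\inf_{|w|\le1,\theta\in\mathbb R}R_n(w,\theta)$.

**Theorem 3 (Rank-One Fitting).** *Suppose Assumption 1 and (10) hold. There are a model constant $C_{**}$ and a sequence $\eta_n\to0$, independent of $d,\Sigma,h$, such that with probability at least $1-\eta-\eta_n$, every $f\in\mathcal F_h$ with $R_n(f)\le R_n^{\rm aff}$ satisfies*

$$
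\|W\|_F^2-\|W\|_{\rm op}^2\le C_{**}A^2 .
$$

*If also $n>C_{**}(T+\kappa)^2$, then every such $W$ has rank one, and $\inf_{\mathcal F_h}R_n=R_n^{\rm aff}$.*

*Proof.* For a cell $J$, let $\pi_J=\mathbb P(YZ<0\mid Z\in J)$. The inequality $P_n\psi_J<0$ requires more than one fifth of the observations in $J$ to have $y_iz_i<0$. Conditioning on their total number and applying Markov's inequality bounds its probability by $5\pi_J$, which is summable over cells. For each fixed cell the probability tends to zero, because $P\psi_J>0$. Dominated convergence gives

$$
\eta_n:=\sum_J\mathbb P(P_n\psi_J<0)\longrightarrow0 .
$$

Work on $\Omega$, outside these events. Then $P_n\psi_{\mathcal B}\ge0$, and every $f$ in the statement has $\Gamma(f)=0$.

Dividing $(w,\theta)$ by $|w|\le\sqrt{1-\beta}$ gives a feasible affine score and increases no loss. By (E1) and (15), at least $cn$ observations have $Q_i\in[\gamma/3,\gamma/2]$ and $|W\xi_i|\le\delta$. Their affine margins lie in $[\gamma/4,2\gamma/3]$, so each of their losses falls by at least $\beta/8$. Hence $R_n(w,\theta)\ge R_n^{\rm aff}+c\beta$.

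Now (16) yields $(c-C\delta^{1/4})\beta\le2p$, so $\beta\le Cp$ for small $\delta$. By (15) and (27), $p\le C'A^2$. Since $\beta=\|W\|_F^2-\|W\|_{\rm op}^2$, this proves the first assertion.

If $C'nA^2<1$, the integer $np$ vanishes. Then $\beta=0$, and (16) gives $R_n(f)\ge R_n^{\rm aff}$. The infima agree because $\mathcal F_h$ contains the affine scores. $\square$

## 6 Two Limiting Examples

Let $\Sigma$ have $k$ eigenvalues $\tau^2>0$ and no other nonzero eigenvalue. Let the rows of $O\in\mathbb R^{k\times d}$ be an orthonormal basis of its range. Fix $\tau$ and $\eta$, put $n=\lfloor e^{k/40}\rfloor$, and let $k\to\infty$, so that $A\to0$. We use the standard bound $\mathbb P(\chi_k^2<k/2)\le e^{-k/16}$.

**Proposition 2 (The Exponential Threshold Is Necessary).** *Let $\tau\ge2(\gamma+\varepsilon)$. With probability tending to one, some $f\in\mathcal F_k$ has $R_n(f)=0$, $s(f)=1$ and $\operatorname{Err}(f)\ge1/2$.*

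*Proof.* As in [12], we interpolate separated points by a Lipschitz function. Take $W=O/\sqrt k$. With probability at least $1-n^2e^{-k/16}$, the points $Wx_i$ are pairwise at distance at least $\tau$. With probability tending to one there is also a positive observation, and we set

$$
g(v)=\max_{i:y_i=1}\big(\gamma+\varepsilon-|v-Wx_i|\big).
$$

Under every attack, $g(Wx)$ is at least $\gamma$ at positive observations and at most $\gamma+2\varepsilon-\tau\le-\gamma$ at negative ones. Since $Wu=0$, the score of a fresh point is independent of its label. $\square$

Here $q\le k$. The factor $K^{q+1}$ in Theorem 2 therefore cannot be replaced by $e^{o(q)}$, even for exact empirical minimizers.

**Proposition 3 (The Square Root Is Necessary).** *For any fixed $\tau>0$, all large $k$ and every sample, some $f\in\mathcal F_{k+1}$ has $\Gamma(f)\le A$ and $R(f)-R^*\ge c\tau\sqrt A$.*

*Proof.* Put $t=\sqrt{1-A}\,u^\top x$ and $v=\sqrt{A/k}\,Ox$. Let $\mathcal S$ be the union of the closed balls of radius $\varepsilon\sqrt{A/k}$ around the training values of $v$. Define

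$$
f(x)=\min\big\{t,\ (\gamma-\operatorname{dist}(v,\mathcal S))_+\big\}\in\mathcal F_{k+1}.
$$

Every attacked training point has $v\in\mathcal S$, so its loss equals that of $\sqrt{1-A}\,f^*$. Hence $\Gamma(f)\le1-\sqrt{1-A}\le A$.

At every point, $\phi(yf(x))\ge\phi(yt)$, and consequently $\ell_f\ge\ell_{f^*}$. A Gaussian ball of given radius has greatest mass when centered at the mean. Thus a fresh point satisfies $\min_i|\Xi-\xi_i|\ge\tau\sqrt{k/2}$ with probability at least $1-ne^{-k/16}\ge1/2$. For large $k$ it then has $\operatorname{dist}(v,\mathcal S)\ge\tau\sqrt A/2$. On the independent event $\{Y=1,Q\ge\gamma\}$, such a point has $\ell_{f^*}=0$ and $\ell_f\ge\tau\sqrt A/(2\gamma)$. $\square$

For $\tau\le\zeta$ this example has $q=0$, so Theorem 2 applies. The exponent in (26) is therefore sharp for a bound holding simultaneously over $\mathcal F_h$. The extra ramp loss comes from shallow dips below the level $\gamma$, which do not change the predicted label.

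## 7 Discussion

In this Gaussian model, enlarging the class from linear scores to norm-constrained networks does not change the order of the guarantee for tail weight or robust error. For two-layer networks this needs no new hypothesis. For arbitrary Lipschitz upper layers, total noise energy sets the rate, while the number of high-variance noise directions governs when that rate begins to hold.

Unlike the constants of [17], those in Theorem 2 are not explicit, because Lemma 1 uses compactness. The finite-sample results require the mean to be an eigenvector of the class covariance; for a general principal covariance we prove only Proposition 1. We give no algorithm that guarantees a small empirical gap. It also remains open whether (26) improves to the fast rate for two-layer networks.
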